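# HOW LOCAL CAN CREDIT ASSIGNMENT BE WHEN AGENTS SHARE A POLICY?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under parameter sharing, a credit correction that improves each agent's gradient term can make their sum noisier. This reversal is known for particular corrections, which leaves open whether a better local rule avoids it. We answer this question for one-step games with an exact critic and a fixed baseline. A rule has *radius* $r$ if it sees one joint action and evaluates the critic only on deviations by at most $r$ agents. COMA, difference rewards, and per-agent optimal baselines have radius one. Suppose groups of $m$ agents share a Bernoulli logit with fixed action probability $p$, and $r$ is below a small multiple of $\sqrt m$. Then every unbiased radius-$r$ rule that removes a fixed fraction of the variance in all additive games has, in some bounded game, $\Omega(m/r^2)$ times the worst-case variance of the raw gradient. The bound covers nonlinear and randomized rules, and we construct a rule attaining it. At radius $O(\sqrt m)$, another rule halves the variance in all additive games and increases it in none. When all $n$ agents share one logit and $np$ is not an integer, we also determine the tradeoff between help and harm. Among unbiased rules that never inflate variance by more than $\Gamma\ge1$, the largest fraction removable in all additive games is $\Theta(\min\{1,\sqrt\Gamma\,r^2/n\})$.

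## 1 INTRODUCTION

Counterfactual credit methods ask how the team outcome would change if one agent acted differently (Wolpert and Tumer, 2001; Foerster et al., 2018; Kuba et al., 2021). When the payoff is a sum of individual contributions, this comparison removes almost all gradient noise in a large team. The usual guarantees concern one agent's term, however, and a shared policy is updated with the sum of these terms.

Anonymous (2026) showed that the distinction matters. For every team size, they construct a game in which exact, locally optimal teammate marginalization increases shared-gradient variance by an arbitrary factor. Their remedy, PLACID, pools episodes to test a correction before using it. The construction treats one family of corrections at a tuned policy, and the factor diverges because the raw variance tends to zero. The reversal might therefore be a defect of that family, curable by a different baseline, by clipping, or by examining small coalitions. We ask: *How many agents must a counterfactual involve before credit can help in simple games without harming the shared gradient in others?*

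For shared Bernoulli policies with fixed action probability, the answer is the square root of the number of agents sharing a parameter. Throughout, games have one step, the critic is exact, the baseline is fixed, and a rule sees one episode. We make three contributions.

- **An obstruction for every local rule.** Below this threshold, any rule that removes a fixed fraction of the error in additive games suffers a reversal of order $m/r^2$, even if it may have a small bias. The corrected error itself is large, so the effect survives outcome noise. A companion bound treats arbitrary finite-action product policies with a scalar parameter.
- **A sharp tradeoff between help and harm.** For one logit shared by $n$ agents, with $np$ not an integer, a constant gain at radius $r$ forces an unbiased rule to have worst-case variance ratio $\Omega(n^2/r^4)$.
- **Matching rules.** We attain both Bernoulli bounds up to constants. Under full sharing, a single extra critic query at radius $O(\sqrt n)$ removes nearly half of the variance in additive games and never adds any.

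## 2 RELATED WORK

**Counterfactual credit and shared parameters.** Per-agent optimal baselines and local expectation gradients improve each term of the gradient (Titsias and Lázaro-Gredilla, 2015; Kuba et al., 2021). Their optimality extends to the sum under separate parameters or orthogonal scores (Tokui and Sato, 2017; Wu et al., 2018). De Smet et al. (2023) use termwise Rao–Blackwellization with shared parameters. The closest results are the reversal of Anonymous (2026) and the work of Zhao et al. (2026), who show that an exact action-value control variate can be arbitrarily far from optimal under sharing. Both negative results concern a specified estimator. Ours quantify over all rules of a given radius. The proof of Theorem 3 borrows the reciprocal payoff of Anonymous (2026).

**Locality, smoothing, and polynomial degree.** Our lower bounds splice games that a local rule cannot distinguish, as in lower bounds for distributed algorithms (Linial, 1992). Parmas and Sugiyama (2021) describe unbiased gradient estimators through probability flows. Shi et al. (2022) observe that averaging the complete gradient over a Gibbs step cannot increase variance. This is the radius-one case of our filter, and Theorem 3 shows that its gain has the optimal order. The polynomials we use at larger radius are classical, as is the degree $\sqrt n$ needed to approximate OR (Nisan and Szegedy, 1994). Our other constructions use marginal contributions along a random ordering (Shapley, 1953; Owen, 1972).

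## 3 PROBLEM SETUP: THE RADIUS OF A CREDIT RULE

**Games and the raw gradient.** Each of $n$ agents independently draws an action $a_i$ from a finite set, under a policy with full support. Let $S_i(a_i)\in\mathbb R^d$ be its mean-zero policy score, and write

$$T=\sum\nolimits_i S_i,\qquad I=\mathbb E\|T\|^2 .$$

A *game* is a real function $Q(\mathbf a)$, the exact critic minus a fixed baseline. It is *bounded* if $|Q|\le1$. It is *additive* if $Q=\sum_iq_i(a_i)$, at any scale. The raw gradient and its target are $X_Q=TQ$ and $\mu_Q=\mathbb E X_Q$. For vectors, $\mathrm{Var}$ denotes the covariance trace and $\|X\|_2^2=\mathbb E\|X\|^2$. Every bounded game has $\mathrm{Var}(X_Q)\le I$.

**Credit rules.** For an integer $r\ge1$, a *rule of radius $r$* returns a square-integrable estimate $G_Q\in\mathbb R^d$. The estimate is a measurable function of the played action $\mathbf a$, the values of $Q$ within Hamming distance $r$ of $\mathbf a$, and independent randomness. The rule knows the policy and has no limit on queries or computation. Its error is

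$$\mathrm{Err}(G_Q)=\mathbb E\|G_Q-\mu_Q\|^2 .$$

The rule has *gain $\delta$* if $\mathrm{Err}(G_Q)\le(1-\delta)\mathrm{Var}(X_Q)$ in every additive game. It is *$\Gamma$-safe* if, in every game, it is unbiased and $\mathrm{Var}(G_Q)\le\Gamma\,\mathrm{Var}(X_Q)$.

**Grouped Bernoulli setting.** The $n=dm$ agents form $d$ groups of size $m$, and each group shares one logit. All actions are $\mathrm{Bernoulli}(p)$. Put $z_i=a_i-p$ and $v=p(1-p)$. Then $T_g=\sum_{i\in g}z_i$ and $I=nv$. *Full sharing* means $d=1$. Bessel's inequality gives $\|\mu_Q\|\le\sqrt{mv}$ for bounded games. For an additive game $Q=\gamma_0+\sum_i\gamma_iz_i$, with $\gamma=(\gamma_1,\dots,\gamma_n)$, Appendix A shows that

$$\mathrm{Var}(X_Q)\ge(n-2)v^2\|\gamma\|^2. \tag{1}$$

**Standard methods have radius one.** Let $\mathbb E_i$ average over $a_i$. COMA, difference rewards, and the per-agent optimal baseline use the respective terms

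$$z_i(Q-\mathbb E_iQ),\qquad z_i\{Q-Q(0,\mathbf a_{-i})\},\qquad v\{Q(1,\mathbf a_{-i})-Q(0,\mathbf a_{-i})\}.$$

All three are unbiased. In additive games their variance is at most $v\|\gamma\|^2$, so they have gain $1-1/\{(n-2)v\}$. The third term equals $\mathbb E_i[z_iQ]$ and therefore never increases an individual agent's variance.

## 4 WHEN DOES LOCALITY FORCE A REVERSAL?

Theorem 1 bounds the absolute error of every useful local rule. Theorem 2 extends the obstruction to other policies and games, and Theorem 3 treats variance ratios.

**Why short counterfactuals fail.** An unbiased correction moves gradient mass between joint actions. To help in an additive game, it must move mass across the typical range of the shared score, which has width about $\sqrt m$. Locality and unbiasedness force the amount crossing a given level to depend only on the game near that level. If the payoff is switched off just beyond the level, all of that mass lands in a band of width $O(r)$. Alternating many such bands produces a large variance.

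**Theorem 1** (An obstruction for every local rule)**.** *For each $\delta\in(0,1)$ there is $c>0$ such that the following holds in every grouped Bernoulli setting. Let $1\le r\le c\sqrt{mv}$. Suppose a radius-$r$ rule has gain $\delta$, and $\|\mathbb EG_Q-\mu_Q\|\le c\sqrt{mv}$ in every bounded game. Then some bounded game satisfies*

$$\mathrm{Err}(G_Q)\ \ge\ c\,\frac{mv}{r^2}\,I\ \ge\ c\,\frac{mv}{r^2}\,\mathrm{Var}(X_Q). \tag{2}$$

Under full sharing and fixed $p$, each standard method therefore has variance $\Omega(n^2)$ in some bounded game, while the raw variance never exceeds $n/4$. This includes $p=1/2$, where Anonymous (2026) prove that exact teammate marginalization with the value baseline is always safe. Independent outcome noise of variance $\sigma^2$, retained in both estimators, adds $\sigma^2I$ to both errors. The ratio then remains at least $cmv/\{r^2(1+\sigma^2)\}$.

The next result shows that a local rule with moderate worst-case variance gains little in any bounded game where no single agent has much influence.

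**Theorem 2** (Little gain under diffuse influence)**.** *Consider any product policy with $d=1$, $I\ge1$, and $|S_i(x)-S_i(y)|\le1$ for all $i,x,y$. Suppose an unbiased radius-$r$ rule returns zero in the zero game and has variance at most $\Gamma I$ in every bounded game, where $\Gamma\ge1$. If $Q$ is bounded and changing one action changes $Q$ by at most $\ell>0$, then*

$$\frac{\mathrm{Var}(X_Q)-\mathrm{Var}(G_Q)}{I}\le16\,r\sqrt{\Gamma/I}+8\,(\Gamma r^2\ell^2)^{1/3}. \tag{3}$$

Safety relative to each game's own raw variance is a stronger requirement, and it has a different exponent.

**Theorem 3** (The price of relative safety)**.** *Under full Bernoulli sharing, let $nv\ge1$, $np\notin\mathbb Z$, and $\Gamma\ge1$. Every $\Gamma$-safe radius-$r$ rule with gain $\delta$ satisfies*

$$\delta\le\frac{160\sqrt\Gamma\,r^2}{nv}. \tag{4}$$

For fixed $p$, a single-agent counterfactual rule that never harms can thus guarantee only an $O(1/n)$ gain.

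**What the bounds leave open to a method.** Teammate marginalization has radius $n-1$, so these theorems do not obstruct it. They also do not apply to rules that pool information across episodes. Indeed, one bit about the whole game suffices for safety, namely whether the optimal-baseline estimator has lower variance than the raw one. PLACID's admission step estimates this kind of information. Our bounds show that, below the threshold, a useful and safe rule needs some information from outside the neighborhood of the played action. At $p=1/2$, the exact value of the game is not enough (Appendix C).

## 5 OPTIMAL RULES: AVERAGE OVER COALITIONS

### 5.1 Block marginal contributions

Order a group at random, placing the agents who played one first. Switching agents on in this order gives a chain of joint actions through $\mathbf a$. Our first rule averages marginal contributions over a block of $r$ consecutive steps near $\mathbf a$. The sum nearly telescopes, which saves a factor $r^2$ in the worst case.

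**Theorem 4** (Theorem 1 is tight)**.** *In the grouped Bernoulli setting with $n\ge3$, for every $r\ge1$ there is an unbiased radius-$r$ rule such that*

$$\mathrm{Var}(G_Q)\le\frac{4\,\mathrm{Var}(X_Q)}{(n-2)v}\ \ \text{for additive }Q,\qquad \mathrm{Var}(G_Q)\le\Big(\frac{8mv}{r^2}+18\Big)I\ \ \text{for bounded }Q .$$

Within the range of Theorem 1, Equation (2) therefore has the right order in all of $n,m,p$ and $r$.

### 5.2 Safe credit at the square-root radius

Our second rule applies a degree-$r$ polynomial in the Gibbs resampling operator to the complete gradient.

**Theorem 5** (Safe filters)**.** *Let $r\ge1$.*

*(a) Consider any product policy in which each coordinate of $T$ depends on at most $m\le n$ agents. There is a $1$-safe radius-$r$ rule with gain $1-m^2/(r+1)^4$. With $m=n$, it satisfies $\mathrm{Cov}(G_Q)\preceq\min\{1,n^2/(r+1)^4\}\,\mathrm{Cov}(X_Q)$ in every game.*

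*(b) Under full Bernoulli sharing with $n\ge2$, for every $\Gamma\ge1$ there is a $\Gamma$-safe radius-$r$ rule with gain $\frac1{64}\min\{1,\sqrt\Gamma\,r^2/n\}$.*

For fixed $p$, part (a) and Theorem 1 place the threshold at $\Theta(\sqrt m)$, and part (b) matches Theorem 3. These rules may read a whole Hamming ball. Under full sharing, the threshold can also be reached cheaply.

**Proposition 6** (One query suffices)**.** *Under full Bernoulli sharing with $n\ge3$, there is a $1$-safe radius-$r$ rule that queries at most one joint action besides $\mathbf a$ and has gain $\frac12-C_p(n^{-1/2}+\sqrt n/r)$. The constant $C_p$ depends only on $p$.*

### 5.3 Beyond the threshold

At the balanced policy, we can identify exactly the best variance ratio that a rule can guarantee in all games. Define

$$\epsilon(n,r)=\min_{\deg f\le r,\ f(0)=1}\ \max_{j\in\{1,\dots,n\}}|f(j)| .$$

**Proposition 7** (The exact uniform limit)**.** *Under full sharing with $p=1/2$ and odd $n$, the least $\Gamma\ge0$ admitting a $\Gamma$-safe radius-$r$ rule is $\epsilon(n,r)^2$.*

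For $2^{-n}\le\epsilon\le1/3$, the least $r$ with $\epsilon(n,r)\le\epsilon$ is $\Theta(\sqrt{n\log(1/\epsilon)})$ (Buhrman et al., 1999; de Wolf, 2008). In the setting of Proposition 7, this is the radius needed to multiply the variance of every game by at most $\epsilon^2$.

## 6 CONCLUSION

For shared Bernoulli policies with fixed action probability, the local-to-shared reversal affects every unbiased single-episode rule with constant gain and radius $o(\sqrt m)$. It can be avoided at radius $O(\sqrt m)$. Safe and useful credit therefore requires either large coalitions or information about the whole game, such as an admission test supplies. The constants are not optimized, so the lower bounds describe large teams. The hard game depends on the rule and the policy, and we make no claim about training returns.

## APPENDIX ROADMAP

Appendix A develops the splicing argument. Appendices B and C apply it to prove Theorems 1–3. Appendix D proves Theorem 4 and Proposition 6, and Appendix E proves Theorem 5 and Proposition 7.

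## A A CONSERVATION LAW FOR LOCAL CORRECTIONS

**Purpose and proof idea.** A correction helps only if it correlates with the raw gradient. We show that a local correction can correlate strongly with a slowly varying function only if it is large in some other game.

**Two reductions.** Replacing $G_Q$ by $\mathbb E[G_Q\mid\mathbf a]$ preserves its radius and mean and does not increase its error. It therefore suffices to prove each lower bound for deterministic rules. Write $H_Q=X_Q-G_Q$, which also has radius $r$. For any function $\psi$,

$$\begin{aligned}\mathrm{Var}(X_Q)-\mathrm{Err}(G_Q)&=2\,\mathbb E[H_Q^{\mathsf T}(X_Q-\mu_Q)]-\|H_Q\|_2^2\\&\le2\,\mathbb E[H_Q^{\mathsf T}\psi]+\|X_Q-\mu_Q-\psi\|_2^2 ,\end{aligned}\tag{5}$$

because $2x^{\mathsf T}y-\|x\|^2\le\|y\|^2$. The same inequality holds for scalar projections.

In the next two lemmas, $h_Q(\mathbf a)$ is a scalar that depends on $Q$ only within distance $r$ of $\mathbf a$. The function $\varphi$ is $L$-Lipschitz in Hamming distance, with $L>0$. Set

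$$w=rL,\qquad \Phi_Q(t)=\mathbb E[h_Q\mathbf 1\{\varphi>t\}].$$

**Lemma 8** (Splicing)**.** *Let $\mathcal Q$ be the class of all games or of all bounded games, and suppose $|\mathbb Eh_Q|\le\beta$ on $\mathcal Q$. If $Q,Q'\in\mathcal Q$ agree on the band $\{t-w<\varphi\le t+w\}$, then $|\Phi_Q(t)-\Phi_{Q'}(t)|\le2\beta$.*

*Proof.* Let $Q''\in\mathcal Q$ equal $Q$ on $\{\varphi>t\}$ and $Q'$ elsewhere. Then $Q''=Q$ on $\{\varphi>t-w\}$, and $Q''=Q'$ on $\{\varphi\le t+w\}$. By locality, $h_{Q''}=h_Q$ on $\{\varphi>t\}$ and $h_{Q''}=h_{Q'}$ elsewhere. Hence

$$\mathbb Eh_{Q''}=\Phi_Q(t)+\mathbb Eh_{Q'}-\Phi_{Q'}(t),$$

and both expectations are at most $\beta$ in absolute value. □

**Lemma 9** (Stripes)**.** *Suppose $h_0=0$, and every bounded game has $|\mathbb Eh_Q|\le\beta$ and $\|h_Q\|_2\le\Lambda$. If $|\varphi|\le R$, then every bounded game satisfies*

$$\mathbb E[h_Q\varphi]\le4rL\Lambda+9\beta R .$$

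*Proof.* Fix $u\in[0,4w)$. Let $Q_u$ equal $Q$ on the bands centered at the points of $u+4w\mathbb Z$, and zero elsewhere. At each such point $t$, the game $Q_u$ agrees with $Q$ on the band at $t$, and with the zero game on the band at $t+2w$. Two applications of Lemma 8 give

$$\Phi_Q(t)\le\Phi_{Q_u}(t)-\Phi_{Q_u}(t+2w)+4\beta=\mathbb E[h_{Q_u}\mathbf 1\{t<\varphi\le t+2w\}]+4\beta .$$

Sum over $t\in(u+4w\mathbb Z)\cap[-R,R]$. The events are disjoint, so the expectations total at most $\mathbb E|h_{Q_u}|\le\Lambda$. Integrating over $u$ gives

$$\int_{-R}^R\Phi_Q(t)\,dt\le4w\Lambda+8\beta R .$$

Since $\varphi=-R+\int_{-R}^R\mathbf 1\{\varphi>t\}\,dt$, the claim follows. □

*Proof of Equation (1).* Multilinear monomials in the $z_i$ are orthogonal, and $z_i^2=v+(1-2p)z_i$. The degree-two part of $T_gQ$ is therefore

$$\sum_{i<j,\ i,j\in g}(\gamma_i+\gamma_j)z_iz_j+\sum_{i\in g,\ j\notin g}\gamma_jz_iz_j .$$

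With $\gamma_g$ the restriction of $\gamma$ to group $g$, its variance is

$$v^2\Big\{(m-2)\|\gamma_g\|^2+\Big(\sum_{i\in g}\gamma_i\Big)^2+m\big(\|\gamma\|^2-\|\gamma_g\|^2\big)\Big\}\ge v^2\big(m\|\gamma\|^2-2\|\gamma_g\|^2\big).$$

Summing over groups gives Equation (1). □

## B ABSOLUTE LOWER BOUNDS

**Purpose and proof idea.** We approximate the raw gradient by a bounded Lipschitz function and apply Lemma 9. For several groups, a random sign projection reduces the problem to a scalar one.

*Proof of Theorem 1.* We will choose $c\le1$. Then $mv\ge1$, so $I\ge1$ and $n\ge4$. The zero game is additive, so the gain assumption forces $H_0=0$.

*Step 1 (an additive benchmark).* Put $M=\sqrt{672/\delta}$, $W=I^{-1/2}\sum_iz_i$, and $Q=W/(4M)$. By Equation (1),

$$\mathrm{Var}(X_Q)\ge\frac{(n-2)v}{16M^2}\ge\frac I{32M^2}.$$

For $e\in\{\pm1\}^d$, let $U=I^{-1/2}e^{\mathsf T}T$ and $\kappa=\mathbb E[UW]\in[-1,1]$. Then

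$$e^{\mathsf T}(X_Q-\mu_Q)=\frac{\sqrt I}{4M}(UW-\kappa).$$

Both $U$ and $W$ have variance one and sixth moment at most $41$. To see the latter, expand the sixth power. There are $41$ partitions of six indices without singletons, each with at most three blocks, and $\sum_i\mathbb E|z_i|^k\le I$ for $k\ge2$.

*Step 2 (a Lipschitz approximation).* Let $\chi$ equal one on $[-M,M]$, vanish outside $[-2M,2M]$, and be linear in between. Define

$$\varphi_e=\frac{\sqrt I}{4M}(UW-\kappa)\chi(U)\chi(W).$$

The map $(x,y)\mapsto(xy-\kappa)\chi(x)\chi(y)$ is bounded by $5M^2$ and is $7M$-Lipschitz in each argument. One action changes each of $U,W$ by at most $I^{-1/2}$. Thus $\varphi_e$ is $4$-Lipschitz and $|\varphi_e|\le2M\sqrt I$. The cutoff acts only where $U^2+W^2>M^2$, so

$$\|e^{\mathsf T}(X_Q-\mu_Q)-\varphi_e\|_2^2\le\frac I{16M^4}\,\mathbb E\big[2(U^2W^2+1)(U^2+W^2)\big]\le\frac{168I}{16M^4}=\frac{\delta I}{64M^2}.$$

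Apply Equation (5) to the projection on $e$, and average over uniform $e$. Since $\mathbb E_e(e^{\mathsf T}x)^2=\|x\|^2$, the gain assumption yields

$$\frac{\delta I}{64M^2}\le2\,\mathbb E_e\,\mathbb E[(e^{\mathsf T}H_Q)\varphi_e]. \tag{6}$$

*Step 3 (passing to bounded games).* Let $\bar Q$ be $Q$ clipped to $[-1,1]$. If $\varphi_e(\mathbf a)\ne0$, then $|W|\le2M+r/\sqrt I\le4M$ throughout the radius-$r$ ball at $\mathbf a$. Hence $\bar Q=Q$ on that ball, and we may replace $H_Q$ by $H_{\bar Q}$ in Equation (6).

Let $\Lambda_0$ be the supremum of $\|H_{Q'}\|_2$ over bounded games $Q'$. Apply Lemma 9 with $h=e^{\mathsf T}H$, $\Lambda=\sqrt d\,\Lambda_0$, and $\beta=c\sqrt{dmv}=c\sqrt I$. This gives

$$\frac{\delta I}{64M^2}\le32\,r\sqrt d\,\Lambda_0+36\,cMI .$$

*Step 4 (constants).* Set $k=\delta/(4096M^2)$ and $c=\min\{k^2/16,\ \delta/(4608M^3)\}$. The last term is then at most half of the left side, so $\Lambda_0\ge k\sqrt{Imv}/r$. Choose a bounded $Q'$ with $\|H_{Q'}\|_2\ge k\sqrt{Imv}/(2r)$. Since $r\le(k/4)\sqrt{mv}$,

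$$\sqrt{\mathrm{Err}(G_{Q'})}\ge\|H_{Q'}\|_2-\sqrt I\ge\frac{k\sqrt{Imv}}{4r}.$$

Squaring proves Equation (2). □

*Proof of Theorem 2.* For $M>0$, let $\varphi$ be $Q$ times the clipping of $T$ to $[-M\sqrt I,M\sqrt I]$. It is Lipschitz with $L=1+M\ell\sqrt I$. The scores are centered, so $|S_i|\le1$ and $\mathbb ET^4\le3I^2+I\le4I^2$. Using $(x-y)_+\le x^2/(4y)$ for $y>0$,

$$\|X_Q-\varphi\|_2^2\le\frac{\mathbb ET^4}{16M^2I}\le\frac I{4M^2}.$$

Lemma 9 applies to $h=H$ with $\beta=0$ and $\Lambda=2\sqrt{\Gamma I}$. Equation (5) with $\psi=\varphi-\mu_Q$ then bounds the left side of Equation (3) by

$$16r\sqrt{\Gamma/I}+16Mr\ell\sqrt\Gamma+\frac1{4M^2}.$$

Take $M=(r\ell\sqrt\Gamma)^{-1/3}/4$. □

## C THE PRICE OF RELATIVE SAFETY

**Purpose and proof idea.** A reciprocal payoff has a constant raw gradient, so a safe rule must leave it uncorrected. We insert one thin band of an additive game into such a payoff. The result has very small raw variance, yet the rule must move as much mass across the band as it does in the additive game.

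*Proof of Theorem 3.* Assume $r\le\sqrt I$, since otherwise Equation (4) is trivial. Take $Q=T$, so that $X_Q=T^2$ and

$$\mathrm{Var}(X_Q)=2I^2+(1-6v)I\ge\tfrac32I^2 .$$

Use the notation of Appendix A with $h=H$, $\varphi=|T|$, $L=1$, and $\beta=0$.

Because $np\notin\mathbb Z$, the score $T$ never vanishes. For $t\ge0$, the game $t^2/T$ has constant raw gradient $t^2$. Safety forces its correction to vanish at every joint action. Define

$$Q_t=\begin{cases}T,&t-r<|T|\le t+r,\\ t^2/T,&\text{otherwise,}\end{cases}\qquad P_t=\Pr(t-r<|T|\le t+2r).$$

The difference $X_{Q_t}-t^2$ vanishes off the band and has absolute value at most $r(2t+r)$ on it. Therefore

$$\|H_{Q_t}\|_2\le(1+\sqrt\Gamma)\sqrt{\mathrm{Var}(X_{Q_t})}\le2\sqrt\Gamma\,r(2t+r)\sqrt{P_t}.$$

By locality, $H_{Q_t}=0$ on $\{|T|>t+2r\}$. Lemma 8 and Cauchy–Schwarz give

$$\Phi_Q(t)=\Phi_{Q_t}(t)=\mathbb E[H_{Q_t}\mathbf 1\{t<|T|\le t+2r\}]\le2\sqrt\Gamma\,r(2t+r)P_t .$$

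For fixed $T$, the event defining $P_t$ confines $t$ to an interval of length $3r$ ending at $|T|+r$. Hence

$$\mathbb E[H_QT^2]=\int_0^\infty2t\,\Phi_Q(t)\,dt\le12\sqrt\Gamma\,r^2\,\mathbb E\big[(|T|+r)(2|T|+3r)\big]\le120\sqrt\Gamma\,r^2I .$$

By Equation (5), the variance removed is at most twice this quantity. Dividing by $\frac32I^2$ proves Equation (4). □

**Knowing the value does not help at $p=1/2$.** Flipping all actions then preserves the policy and negates $T$. The test functions $\varphi_e$ and $|T|$ are even under this flip. Every game used for Theorems 1 and 3, including every clipped, striped, or spliced game, is odd and so has value zero. Both proofs can thus be run within the class of odd games. They remain valid if the rule is told the value, and the fixed baseline coincides with the value baseline in all of these games.

## D RULES ALONG A RANDOM CHAIN

**Purpose and proof idea.** We write the gradient as an average marginal contribution along a random chain. Averaging over a block telescopes in arbitrary games. Averaging over orderings removes the noise in additive games.

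**The chain.** Fix a group $g$ and hold the other groups' actions fixed. Let $\tau$ be a uniform ordering of $g$. Let $\mathbf a^k$ switch on exactly its first $k$ agents, and put $q_k=Q(\mathbf a^k)$. Independently draw $J\sim\mathrm{Bin}(m-1,p)$, and let $C$ be $J$ plus an independent $\mathrm{Bernoulli}(p)$ variable. Then $\mathbf a=\mathbf a^C$ follows the policy.

Write $b_j=\Pr(J=j)$ and $P_k=\Pr(C=k)$, and extend $b,P,q$ by zero. For every integer $k$,

$$P_k=pb_{k-1}+(1-p)b_k,\qquad(k-mp)P_k=mv(b_{k-1}-b_k). \tag{7}$$

Summation by parts gives

$$\mathbb E[T_gQ\mid\tau,\mathbf a_{-g}]=mv\sum\nolimits_jb_j(q_{j+1}-q_j). \tag{8}$$

*Proof of Theorem 4.* Partition $\mathbb Z$ into blocks of $r$ consecutive integers. Let $K$ be the block containing $J$, and write $b(K)=\sum_{j\in K}b_j$. Define

$$\widetilde G_g=\frac{mv}{b(K)}\sum_{j\in K}b_j(q_{j+1}-q_j),\qquad G_g=\mathbb E[\widetilde G_g\mid\mathbf a].$$

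Equation (8) shows that the rule is unbiased. The queried indices lie among $r+1$ consecutive integers that include $C$, so the radius is $r$.

*Bounded games.* For $K=\{s,\dots,t\}$, put $D_K=\sum_{k=s+1}^t|b_{k-1}-b_k|$. Each $b_j$ with $j\in K$ is at most $b(K)/r+D_K$. Summation by parts therefore gives

$$\Big|\sum_{j\in K}b_j(q_{j+1}-q_j)\Big|\le b_s+b_t+D_K\le\frac{2b(K)}r+3D_K .$$

Equation (7) implies $\sum_{k=s+1}^tP_k\le b(K)$. With Cauchy–Schwarz, it also implies

$$(mvD_K)^2\le b(K)\sum_{k\in K}P_k(k-mp)^2 .$$

Summing over blocks of positive probability,

$$\mathbb EG_g^2\le\mathbb E\widetilde G_g^2\le\sum_K\Big\{\frac{8(mv)^2b(K)}{r^2}+18\sum_{k\in K}P_k(k-mp)^2\Big\}\le\frac{8(mv)^2}{r^2}+18mv .$$

The bound follows by summing over the $d$ groups.

*Additive games.* Here $q_{j+1}-q_j=\gamma_{\tau(j+1)}$ for $0\le j<m$. Let $\bar\gamma$ be the mean coefficient in group $g$, so that the target coordinate is $mv\bar\gamma$. Put $F=\sum_{i\in g}(\gamma_i-\bar\gamma)a_i$.

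Given $\mathbf a$ and $J$, the mean of $\gamma_{\tau(j+1)}-\bar\gamma$ is $F/C$ for $j<C$, and $-F/(m-C)$ for $j\ge C$. Thus $G_g-mv\bar\gamma$ is $mv$ times a convex combination of these two numbers. It vanishes when $C\in\{0,m\}$, which settles $m=1$. For $m\ge2$, sampling without replacement gives

$$\mathbb E[F^2\mid C]\le\frac{C(m-C)}{m(m-1)}\|\gamma_g\|^2 .$$

Consequently,

$$\mathrm{Var}(G_g)\le2v^2\|\gamma_g\|^2\,\mathbb E\Big[\Big(\frac mC+\frac m{m-C}\Big)\mathbf 1\{0<C<m\}\Big]\le2v^2\|\gamma_g\|^2\Big(\frac2p+\frac2{1-p}\Big)=4v\|\gamma_g\|^2 .$$

The second inequality uses $1/C\le2/(C+1)$, $\mathbb E[1/(C+1)]\le1/\{(m+1)p\}$, and their counterparts for $m-C$. Sum over groups and apply Equation (1). □

*Proof of Proposition 6.* Draw $\tau$ from its conditional law given $\mathbf a$, and draw an independent $C'\sim\mathrm{Bin}(n,p)$. Put $X=X_Q(\mathbf a^C)$, $X'=X_Q(\mathbf a^{C'})$, and $E=\{|C-C'|\le r\}$. Return $G_Q=(X+X')/2$ on $E$, and $G_Q=X$ otherwise.

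Let $X''$ equal $X'$ on $E$ and $X$ otherwise. The pair $(X,X'')$ is exchangeable, and $G_Q$ is its average. Hence the rule is unbiased and

$$\mathrm{Var}(G_Q)=\mathrm{Var}(X)-\tfrac14\mathbb E[(X-X')^2\mathbf 1_E],$$

which proves safety. Given $\tau$, the variables $X,X'$ are iid, so

$$\mathbb E(X-X')^2=2\,\mathrm{Var}(X)-2\,\mathrm{Var}(\mathbb E[X\mid\tau]).$$

Now let $Q$ be additive. Equation (8), the variance formula for a linear permutation statistic, and Equation (1) give

$$\mathrm{Var}(\mathbb E[X\mid\tau])\le\frac{n^2v^2\|\gamma\|^2}{n-1}\sum_jb_j^2\le\frac{n^2\max_jb_j}{(n-1)(n-2)}\mathrm{Var}(X).$$

The largest binomial probability $\max_jb_j$ is $O((nv)^{-1/2})$.

It remains to control the complement of $E$. Hypercontractivity gives $\|f\|_4^2\le9\|f\|_2^2/\min(p,1-p)$ for polynomials of degree at most two in iid $\mathrm{Bernoulli}(p)$ variables (O'Donnell, 2014, Chapter 10). Chebyshev's inequality gives $\Pr(E^c)\le2nv/r^2$. By Cauchy–Schwarz,

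$$\mathbb E[(X-X')^2\mathbf 1_{E^c}]\le4\|X-\mu_Q\|_4^2\sqrt{\Pr(E^c)}\le\frac{36\sqrt{2nv}}{r\min(p,1-p)}\mathrm{Var}(X).$$

Combining the displays proves the stated gain. □

## E POLYNOMIAL FILTERS

**Purpose and proof idea.** Resampling one agent at a time acts diagonally on interaction orders. A polynomial in this operator can preserve the mean and damp every other order. At the balanced policy, averaging over Gaussian games shows that no nonlinear rule has a better uniform guarantee.

**The operator.** For a set $A$ of $m$ agents, let $N_A=\sum_{i\in A}(\mathrm{Id}-\mathbb E_i)$. The $\mathbb E_i$ are commuting orthogonal projections. Thus $N_A$ has orthogonal eigenspaces with eigenvalues in $\{0,\dots,m\}$, and the projection onto its kernel is $\mathbb E[\,\cdot\mid\mathbf a_{-A}]$. If $\deg f\le r$ and $f(0)=1$, then $f(N_A)$ has radius $r$ and preserves means.

**The polynomial.** Define $\alpha_j\in[0,\pi/2]$ by $\sin^2\alpha_j=j/m$, and take the Fejér kernel

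$$f_r(j)=\frac1{(r+1)^2}\sum_{k,l=0}^r\cos\{2(k-l)\alpha_j\}=\Big(\frac{\sin\{(r+1)\alpha_j\}}{(r+1)\sin\alpha_j}\Big)^2 .$$

Since $\cos2\alpha_j=1-2j/m$, this is a polynomial in $j$ of degree at most $r$, with $f_r(0)=1$. For $1\le j\le m$,

$$0\le f_r(j)\le\min\{1,\ m/(r+1)^2\}. \tag{9}$$

Moreover, $1-f_r(j)$ is twice the average of $\sin^2\{(k-l)\alpha_j\}$, and the average of $(k-l)^2$ is $r(r+2)/6$. If $r^2j\le m$, then $r\alpha_j\le\pi/2$. In that case $\frac2\pi k\sin\alpha_j\le\sin k\alpha_j\le k\sin\alpha_j$ for integers $0\le k\le r$, and so

$$\frac{jr^2}{8m}\le1-f_r(j)\le\frac{jr^2}m . \tag{10}$$

*Proof of Theorem 5.* (a) For each coordinate $g$, choose a set $A$ of $m$ agents containing those on which $T_g$ depends. Return $G_g=f_r(N_A)(T_gQ)$. By Equation (9), no coordinate's variance increases.

In an additive game, $\mathbb E[T_gQ\mid\mathbf a_{-A}]$ is constant because $\mathbb ET_g=0$. All of the variance then lies in the positive eigenspaces, and Equation (9) gives the gain. When $m=n$, the kernel contains only constants, and the same operator acts on all coordinates. Applying Equation (9) to each scalar projection of $X_Q$ gives the covariance order in every game.

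(b) Let $A$ contain all agents, and set

$$\rho=\min\{r,\lfloor\sqrt{n/2}\rfloor\},\qquad t=\min\{\sqrt\Gamma,\ n/(2\rho^2)\},\qquad f=1-t(1-f_\rho).$$

On $\{0,\dots,n\}$, the values of $f$ lie in $[1-t,1]$, so $f(N_A)X_Q$ is $\Gamma$-safe.

In an additive game, $X_Q-\mu_Q$ lies in the eigenspaces $j=1,2$. There, Equation (10) gives $0\le f(j)\le1-t\rho^2/(8n)$. The rule therefore has gain

$$\frac{t\rho^2}{8n}=\min\Big\{\frac{\sqrt\Gamma\rho^2}{8n},\ \frac1{16}\Big\}.$$

Either $\rho=r$ or $\rho^2\ge n/8$, and both cases give the claim. □

*Proof of Proposition 7.* With $A$ the whole team and $f$ a minimizing polynomial, $f(N_A)X_Q$ is $\epsilon(n,r)^2$-safe. For the converse, take any $\Gamma$-safe radius-$r$ rule, which we may assume deterministic.

*Step 1 (Gaussian games).* Since $T\ne0$, every function $X$ is the raw gradient of some game, and knowing $Q$ on a ball is equivalent to knowing $X$ there. Let $\chi_S=\prod_{i\in S}(2a_i-1)$. Fix positive weights $w_1,\dots,w_n$ with sum one, and put $X=\sum_SZ_S\chi_S$. The $Z_S$ are independent centered Gaussians with

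$$\mathrm{Var}(Z_\emptyset)=1,\qquad\mathrm{Var}(Z_S)=w_{|S|}\Big/\binom n{|S|}\quad(S\ne\emptyset).$$

The target is $Z_\emptyset$, and the expected raw variance is one.

*Step 2 (linearization).* For each $\mathbf a$, safety makes $G(\mathbf a)$ square integrable in $Z$. Project it onto the linear span of the $Z_S$. An element of this span that is orthogonal to all $X(\mathbf b)$ within distance $r$ of $\mathbf a$ is independent of them, and hence orthogonal to $G(\mathbf a)$. The projection is therefore $(BX)(\mathbf a)$, for a matrix $B$ supported on pairs at distance at most $r$.

Projecting the identity $\mathbb E_{\mathbf a}G=Z_\emptyset$ gives $\langle1,B1\rangle=1$, where the inner product averages over joint actions. Projection does not increase second moments, so

$$\Gamma\ge\mathbb E(G-Z_\emptyset)^2\ge\mathbb E(BX-Z_\emptyset)^2\ge\sum_{S\ne\emptyset}\mathrm{Var}(Z_S)\,\langle\chi_S,B\chi_S\rangle^2\ge\sum_{j=1}^nw_jf(j)^2 .$$

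Here $f(j)$ is the average of $\langle\chi_S,B\chi_S\rangle$ over $|S|=j$, and $f(0)=1$.

*Step 3 (degree).* If $\mathbf a$ and $\mathbf b$ differ on the set $D$, then

$$\chi_S(\mathbf a)\chi_S(\mathbf b)=\prod_{i\in D}(1-2\cdot\mathbf 1\{i\in S\}).$$

A uniform $j$-set contains a given $k$-set with probability $\binom jk/\binom nk$. The average of this product is thus a polynomial in $j$ of degree at most $|D|$. Hence $\deg f\le r$.

We have shown that $\Gamma\ge\min_f\sum_jw_jf(j)^2$ for all positive weights, where $f$ ranges over the polynomials defining $\epsilon(n,r)$. The right side is concave in $w$, so the inequality extends to the closed simplex. By the minimax theorem, its maximum over that simplex is $\epsilon(n,r)^2$. □
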